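\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}

\title{Approximating the Optimal EJR$^+$ Threshold:\\
Algorithms and Matching Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The threshold of a committee for a proportionality axiom is the largest
multiplier of the quota at which the committee fails the axiom. For EJR$^+$ and
PJR$^+$, it can be evaluated efficiently. We ask how close a polynomial-time
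rule can come, on every election, to the smallest threshold of any committee of
size \(k\). For EJR$^+$, we give a deterministic
\(\Oh(\sqrt{\log k})\)-approximation, and prove that this order is optimal
unless NP has quasi-polynomial-time algorithms. If ballots have length at most
\(\Delta\) and the rule may fill \((1+\varepsilon)k\) seats, then, for large
fixed \(\Delta\) and small fixed \(\varepsilon\), the best ratio is
\(\Theta(\min\{\sqrt{\log\Delta},\log(1/\varepsilon)\})\) unless
\(\PP=\NP\). The weaker axiom PJR$^+$ is much harder to optimise: achieving
ratio \(k^{1-\delta}\) is NP-hard for every \(\delta>0\), even with any constant
multiple of \(k\) seats. Our thresholds count claims to any number of
representatives. If claims are capped at \(k\), the hardness results are
unchanged, and the EJR$^+$ approximation ratios hold for ballots of length at
most \(k\).
\end{abstract}

\section{Introduction}

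In an approval-based committee election, \(n\) voters choose \(k\) candidates.
Proportionality axioms typically entitle a group with common interests to
\(\ell\) representatives once it has \(\ell n/k\) members
\cite{aziz17,sanchez17}. The axioms EJR$^+$ and PJR$^+$ of Brill and Peters
\cite{bp23} grant this entitlement to every such group that agrees on one
unelected candidate. Both are always satisfiable and can be verified in
polynomial time. However, the quota \(n/k\) is dictated by worst-case elections,
and a particular election may allow much smaller groups to be represented.
Replacing the quota by \(\alpha n/k\) turns each axiom into a measure: the
\emph{threshold} of a committee is the largest \(\alpha\) at which the committee
fails the axiom.

Bardal et al.\ \cite{bardal25} develop this measure for ranked ballots, after
observing that the usual axioms exclude few outcomes in Scottish local
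elections. They show that optimising it for proportionality for solid coalitions
is NP-hard. For approval ballots, Becker and Frank \cite{bf25} prove NP-hardness
for justified representation (JR), show that the commonly studied rules can miss
the optimal quota by an additive \(k^2/(k+1)^2\), and give an integer program
and algorithms for interval domains. Springham \cite{springham26} computes the
exact PJR$^+$ threshold of a given committee using mincuts, and compares it with
the EJR$^+$ threshold, which can be found by counting. A related line of work
fixes the quota, or a relaxation of it, and minimises the size or cost of the
committee \cite{elkind23,jg25}.

With both thresholds easy to evaluate, the question is whether we can elect a
committee whose threshold is nearly the best possible. Such a guarantee adapts
to the election: whenever some committee treats all groups far better than the
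axiom demands, the elected committee must do so too. We know of no earlier
result on the best approximation ratio for either threshold. This paper
determines it up to a constant factor for EJR$^+$, and up to a factor
\(k^{\delta}\) for PJR$^+$, under standard complexity assumptions.

The main difficulty is the exact number of seats. An unelected candidate's claim
can be answered either by electing that candidate or by giving its supporters
many other representatives. A linear program can mix these options, and may
elect many candidates almost fully. Rounding them up costs seats, which must be
recovered from the fractional part of the solution, however small that part is.
We show that relaxing the quota by a factor \(K\) makes the cost of rounding up
at most \(\Oh(\log k)/K^2\) times the fractional part. This gives the ratio
\(\Oh(\sqrt{\log k})\). A reduction from Label Cover shows that the same balance
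between \(\log k\) and \(K^2\) constrains every efficient algorithm.

We count claims at every level \(\ell\geq1\), whereas \cite{springham26} counts
only \(\ell\leq k\). The two EJR$^+$ thresholds coincide when no voter approves
more than \(k\) candidates. For longer ballots, our guarantees transfer to the
capped threshold with an additive term, which vanishes if no voter approves the
entire benchmark committee (Remark~\ref{rem:cap}).

Writing \(\Delta\) for the maximum ballot length, we prove the following.
\begin{itemize}
\item A deterministic polynomial-time algorithm finds a committee of size \(k\)
whose EJR$^+$ threshold is within a factor
\(\Oh(\sqrt{\log(1+\min\{k,\Delta\})})\) of the optimum
(Theorem~\ref{thm:exact}). With \((1+\varepsilon)k\) seats, where
\(0<\varepsilon\leq1\), the factor \(\Oh(\log(2/\varepsilon))\) is achievable
(Theorem~\ref{thm:extra}).
\item The dependence on \(\Delta\) and \(\varepsilon\) is asymptotically optimal
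unless \(\PP=\NP\), and the dependence on \(k\) is asymptotically optimal unless
NP has quasi-polynomial-time algorithms (Theorem~\ref{thm:hard}). For every
\(\delta\in(0,1/2)\), it is also NP-hard to distinguish an optimal threshold of
at most \(\delta\) from one of at least \(1-\delta\)
(Corollary~\ref{cor:additive}).
\item For PJR$^+$, ratio \(k^{1-\delta}\) is NP-hard for every \(\delta>0\),
even with ballots of constant length and any constant multiple of \(k\) seats
(Theorem~\ref{thm:pjr}).
\end{itemize}
Appendix~\ref{app:more} gives a logarithmic guarantee for Proportional Approval
Voting and treats the corresponding question for the core.

\section{Preliminaries}

We write \([d]=\{1,\ldots,d\}\), and \(x(R)=\sum_{c\in R}x_c\) for a vector
\(x\) and a set \(R\). The symbol \(\log\) denotes the binary logarithm.

\begin{definition}[Election]
An election has voters \(N=[n]\), a set \(C\) of \(m\) candidates, ballots
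\(A_i\subseteq C\) for \(i\in N\), and a target size \(k\) with \(1<k<m\). A
\emph{committee} is a set of \(k\) candidates. The \emph{supporters} of \(c\)
are \(N_c=\{i:c\in A_i\}\), and the \emph{utility} of voter \(i\) for
\(W\subseteq C\) is \(u_i(W)=|A_i\cap W|\). We put \(\Delta=\max_i|A_i|\).
\end{definition}

\begin{definition}[EJR$^+$ threshold]
For \(W\subseteq C\), \(c\notin W\) and an integer \(\ell\geq1\), let
\(B_{c,\ell}(W)=\{i\in N_c:u_i(W)<\ell\}\). For \(\alpha>0\), the set \(W\)
satisfies \emph{\(\alpha\)-EJR$^+$} if \(|B_{c,\ell}(W)|<\alpha\ell n/k\) for
all such \(c\) and \(\ell\). Its \emph{quota} and \emph{threshold} are
\[
 q(W)=\max_{c\notin W,\ \ell\geq1}\frac{|B_{c,\ell}(W)|}{\ell}
 \qquad\text{and}\qquad
 \tau(W)=\frac kn\,q(W),
\]
with \(q(C)=0\). Their minima over committees of size \(k\) are \(q^*\) and
\(\tau^*\).
\end{definition}

Thus \(W\) satisfies \(\alpha\)-EJR$^+$ if and only if \(\alpha>\tau(W)\), and
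\(\alpha=1\) gives EJR$^+$. An algorithm has \emph{ratio} \(\rho\) if its output
always satisfies \(q(W)\leq\rho q^*\), or equivalently
\(\tau(W)\leq\rho\tau^*\). If it is allowed extra seats, both the benchmark and
the normalisation still refer to \(k\). Adding candidates never increases \(q\),
so a set with too few members can be completed arbitrarily.

\begin{remark}[Capped claims]
\label{rem:cap}
Let \(\tau_{\leq k}\leq\tau\) be the threshold defined using only
\(\ell\in[k]\). If \(\Delta\leq k\), then \(B_{c,\ell}(W)=N_c\) for all
\(c\notin W\) and \(\ell\geq k\), so \(\tau_{\leq k}=\tau\). In general, let
\(W'\) be a committee, and let \(\zeta\) be the fraction of voters who approve
all of \(W'\). Then \(|N_c|\leq|B_{c,k}(W')|+\zeta n\), which gives
\(\tau(W')\leq\tau_{\leq k}(W')+\zeta\). Hence the output \(W\) of an algorithm
with ratio \(\rho\) satisfies
\(\tau_{\leq k}(W)\leq\rho\,(\tau_{\leq k}(W')+\zeta)\).
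\end{remark}

We use the Greedy Justified Candidate Rule of Brill and Peters \cite{bp23} on a
subset of the voters and with an arbitrary quota. We repeat its analysis in the
form needed here.

\begin{lemma}[Greedy selection]
\label{lem:greedy}
Given \(N'\subseteq N\) and \(Q>0\), one can find in polynomial time a set
\(R\subseteq C\) with \(|R|\leq|N'|/Q\) such that
\(|B_{c,\ell}(R)\cap N'|<Q\ell\) for all \(c\notin R\) and \(\ell\geq1\).
\end{lemma}

\begin{proof}
Start with \(R=\emptyset\). For \(\ell=m,\ldots,1\), while some \(c\notin R\)
has \(|B_{c,\ell}(R)\cap N'|\geq Q\ell\), charge each of these voters
\(1/\ell\) and add \(c\). Once the required inequality holds at a level, later
additions preserve it. Levels above \(m\) follow from level \(m\). Each addition
collects at least \(Q\). A voter whose last charge occurs at level \(\ell\) is
charged at most \(\ell\) times, and at most \(1/\ell\) each time. Therefore
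\(Q|R|\leq|N'|\).
\end{proof}

\section{The linear programming formulation}
\label{sec:lp}

This section relaxes the search for a committee with \(q(W)\leq\lambda\) to a
linear program. We then identify a class of candidates that need not be elected,
and prove a rounding lemma for them.

\begin{definition}[Relaxation]
For \(\lambda>0\), let \(\mathcal P(\lambda)\) consist of the vectors
\(x\in[0,1]^C\) with \(x(C)\leq k\) such that, writing \(y_c=1-x_c\),
\begin{equation}
\label{eq:lp}
 \sum_{i\in N'}\Bigl(y_c+\sum_{d\in A_i}\min\{x_d,y_c\}\Bigr)
 \geq y_c\,\frac{|N'|^2}{2\lambda}
 \qquad\text{for all }c\in C\text{ and }N'\subseteq N_c.
\end{equation}
\end{definition}

If \(x\) lists the marginals of a random committee, then \(\min\{x_d,y_c\}\)
bounds the probability that \(d\) is elected while \(c\) is not. Constraint
\eqref{eq:lp} is thus the familiar bound on average satisfaction
\cite{sanchez17,bp23}, conditioned on \(c\) being unelected in the manner of
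Sherali and Adams \cite{sa90}.

\begin{lemma}[Solving the relaxation]
\label{lem:solve}
If \(q^*>0\), one can find \(0<\lambda\leq q^*\) and
\(x\in\mathcal P(\lambda)\) in polynomial time.
\end{lemma}

\begin{proof}
Let \(W\) be an optimal committee. We check that its indicator vector lies in
\(\mathcal P(q^*)\). For \(c\in W\), both sides of \eqref{eq:lp} vanish. For
\(c\notin W\), order \(N'\) by increasing utility. If the \(j\)th voter has
utility \(u\), then \(j\leq|B_{c,u+1}(W)|\leq q^*(u+1)\). Summing over \(j\)
gives \(\sum_{i\in N'}(1+u_i(W))\geq|N'|^2/(2q^*)\), as required.

To obtain a linear program, replace each minimum by a nonnegative variable
bounded above by both arguments. For fixed \(c\) and \(|N'|\), the most violated
constraint is found by sorting the summands, so the ellipsoid method applies.
Finally, \(q^*\in\{a/\ell:a\in[n],\ \ell\in[k+1]\}\). We take the smallest
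\(\lambda\) in this set with \(\mathcal P(\lambda)\neq\emptyset\).
\end{proof}

\begin{definition}[Light candidates]
For \(z\in[0,1]^C\), put \(v_i(z)=1+z(A_i)\). A candidate \(c\) is
\emph{\(\mu\)-light for \(z\)} if \(|\{i\in N_c:v_i(z)\leq t\}|\leq\mu t\) for
every real \(t\geq1\).
\end{definition}

From now on, let \(\Lambda=1+\ln(1+\min\{k,\Delta\})\).

\begin{lemma}[Properties of light candidates]
\label{lem:light}
Let \(z\in[0,1]^C\).
\begin{enumerate}
\item[(a)] Suppose that \(x\in\mathcal P(\lambda)\), \(y_c>0\), \(K\geq1\), and
\(\min\{1,x_d/y_c\}\leq Kz_d\) for all \(d\in C\). Then \(c\) is
\(2K\lambda\)-light for \(z\).
\item[(b)] If \(c\) is \(\mu\)-light for \(z\), then
\(\sum_{i\in N_c}v_i(z)^{-2}\leq2\mu\). If also \(z(C)\leq k\), then
\(\sum_{i\in N_c}v_i(z)^{-1}\leq\Lambda\mu\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(N(t)=\{i\in N_c:v_i(z)\leq t\}\). For (a), apply \eqref{eq:lp} to \(N(t)\)
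and divide by \(y_c\). This gives \(Kt|N(t)|\geq|N(t)|^2/(2\lambda)\).

For (b), the two sums equal \(\int_1^\infty2|N(t)|t^{-3}\,dt\) and
\(\int_1^\infty|N(t)|t^{-2}\,dt\). The first is at most \(2\mu\). If
\(z(C)\leq k\), then every \(v_i(z)\) is at most \(t_0=1+\min\{k,\Delta\}\).
Hence \(|N(t)|\leq\mu\min\{t,t_0\}\), and the second is at most
\(\mu(1+\ln t_0)\).
\end{proof}

The next lemma replaces the fractional seats held by light candidates with at
most a quarter as many integral seats. It follows the method of sampling with
alterations \cite{srinivasan01}: we sample candidates, and then apply
Lemma~\ref{lem:greedy} to the voters for whom the sample is poor. This avoids a
union bound over the candidates.

\begin{lemma}[Rounding]
\label{lem:round}
Let \(z\in[0,1]^C\), \(F\subseteq C\) and \(\mu>0\). Suppose that every
candidate outside \(F\) is \(\mu\)-light for \(z\). Then one can
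deterministically find, in polynomial time, a set \(W\) with
\[
 |W|\leq|F|+\tfrac14z(C\setminus F)
 \qquad\text{and}\qquad q(W)\leq528\mu.
\]
\end{lemma}

\begin{proof}
Write \(v_i=v_i(z)\) and \(Z=z(C\setminus F)\). For
\(R_0\subseteq C\setminus F\), define
\[
 D_i=u_i(R_0)-\tfrac18z(A_i\setminus F)
 \qquad\text{and}\qquad
 \Psi(R_0)=|R_0|+\frac1{2\mu}\sum_{i\in N}\frac{D_i^2}{v_i^2}.
\]
Include each \(d\notin F\) in \(R_0\) independently with probability \(z_d/8\).
Then \(\E[D_i^2]\leq z(A_i\setminus F)/8\), so Lemma~\ref{lem:light}(b) gives
\[
 \E[\Psi(R_0)]
 \leq\frac Z8+\frac1{16\mu}\sum_{d\notin F}z_d\sum_{i\in N_d}\frac1{v_i^2}
 \leq\frac Z4.
\]
As \(\Psi\) is a quadratic polynomial in the inclusion indicators, the method of
conditional expectations finds a set \(R_0\) with \(\Psi(R_0)\leq Z/4\). Fix
this set.

Let \(N'\) consist of the voters with \(1+u_i(F\cup R_0)<v_i/16\). Every voter
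satisfies \(1+u_i(F)+z(A_i\setminus F)/8\geq v_i/8\), so each \(i\in N'\) has
\(D_i<-v_i/16\). Consequently \(|N'|\leq256\sum_iD_i^2/v_i^2\). Apply
Lemma~\ref{lem:greedy} to \(N'\) with \(Q=512\mu\), obtaining \(R\), and let
\(W=F\cup R_0\cup R\). Then \(|R_0|+|R|\leq\Psi(R_0)\leq Z/4\).

Now fix \(c\notin W\) and \(\ell\geq1\). Fewer than \(512\mu\ell\) members of
\(B_{c,\ell}(W)\) lie in \(N'\). Every other member has
\(v_i\leq16(1+u_i(W))\leq16\ell\). Since \(c\) is \(\mu\)-light, there are at
most \(16\mu\ell\) of these. Thus \(|B_{c,\ell}(W)|\leq528\mu\ell\).
\end{proof}

It remains to choose \(F\) so that the seats saved outside \(F\) pay for
electing all of \(F\). The next section does this in two ways.

\section{Approximating the optimal threshold}
\label{sec:alg}

We have \(q^*=0\) exactly when at most \(k\) candidates have a supporter, in
which case we elect all of them. We therefore assume that \(q^*>0\), and fix
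\(\lambda\) and \(x\) from Lemma~\ref{lem:solve}.

\subsection{The case of exactly \texorpdfstring{\(k\)}{k} seats}

Here \(F\) consists of the candidates that are not \(K\lambda\)-light, for a
suitable \(K\). The following lemma bounds the cost \(y(F)\) of rounding them
up.

\begin{algorithm}[t]
\caption{Approximate the optimal EJR$^+$ threshold}
\label{alg:exact}
\KwIn{An election in which more than \(k\) candidates have a supporter.}
\KwOut{A committee of size \(k\).}
Compute \(\lambda\) and \(x\in\mathcal P(\lambda)\) by Lemma~\ref{lem:solve}\;
\(K\gets\) an integer with \(8\sqrt\Lambda\leq K\leq10\sqrt\Lambda\)\;
\(F\gets\{c\in C:c\text{ is not }K\lambda\text{-light for }x\}\)\;
Compute \(W\) by Lemma~\ref{lem:round} with \(z=x\) and \(\mu=K\lambda\)\;
Add arbitrary candidates to \(W\) until \(|W|=k\)\;
\Return{\(W\)}\;
\end{algorithm}

\begin{lemma}[Cost of rounding up]
\label{lem:charge}
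Let \(K\geq8\), and let \(F\) be the set of candidates that are not
\(K\lambda\)-light for \(x\). Then
\[
 y(F)\leq\frac{32\Lambda}{K^2}\,x(C\setminus F).
\]
\end{lemma}

\begin{proof}
Write \(v_i=v_i(x)\), and let \(L=\{d:x_d\leq1/2\}\). By
Lemma~\ref{lem:light}(a), applied with \(z=x\) and factor \(2\), every member of
\(L\) is \(4\lambda\)-light. Hence \(F\cap L=\emptyset\), and every voter
satisfies
\begin{equation}
\label{eq:few}
 1+|A_i\cap F|\leq1+|A_i\setminus L|\leq2v_i.
\end{equation}

Fix \(c\in F\). There is a \(t\geq1\) for which
\(N'=\{i\in N_c:v_i\leq t\}\) has \(|N'|>K\lambda t\). In \eqref{eq:lp}, bound
each minimum by \(x_d\) if \(d\in L\), and by \(y_c\) otherwise. Using
\eqref{eq:few} and \(2t\leq|N'|/(4\lambda)\), we obtain
\[
 y_c\frac{|N'|^2}{2\lambda}
 \leq2t\,y_c|N'|+\sum_{i\in N'}x(A_i\cap L)
 \leq y_c\frac{|N'|^2}{4\lambda}+\sum_{i\in N'}x(A_i\cap L).
\]
Since \(|N'|>K\lambda v_i\) for every \(i\in N'\), it follows that
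\[
 y_c\leq4\lambda\sum_{i\in N'}\frac{x(A_i\cap L)}{|N'|^2}
 \leq\frac4{K^2\lambda}\sum_{i\in N_c}\frac{x(A_i\cap L)}{v_i^2}.
\]
Sum this over \(c\in F\). By \eqref{eq:few}, voter \(i\) occurs in at most
\(2v_i\) of the sums. Therefore
\[
 y(F)\leq\frac8{K^2\lambda}\sum_{i\in N}\frac{x(A_i\cap L)}{v_i}
 =\frac8{K^2\lambda}\sum_{d\in L}x_d\sum_{i\in N_d}\frac1{v_i}
 \leq\frac{32\Lambda}{K^2}\,x(L),
\]
where the last step uses Lemma~\ref{lem:light}(b) with \(\mu=4\lambda\).
Finally, \(L\subseteq C\setminus F\).
\end{proof}

\begin{theorem}[Exactly \(k\) seats]
\label{thm:exact}
Algorithm~\ref{alg:exact} is deterministic, runs in polynomial time, and returns
a committee \(W\) of size \(k\) with
\[
 \tau(W)\leq\Oh\Bigl(\sqrt{\log(1+\min\{k,\Delta\})}\Bigr)\cdot\tau^*.
\]
If \(\Delta\leq k\), the same holds with claims capped at \(k\).
\end{theorem}

\begin{proof}
As \(K^2\geq64\Lambda\), Lemma~\ref{lem:charge} gives
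\(y(F)\leq x(C\setminus F)/2\). The set returned by Lemma~\ref{lem:round}
therefore has size at most
\[
 x(F)+y(F)+\tfrac14x(C\setminus F)\leq x(C)\leq k.
\]
Its quota is at most \(528K\lambda\leq528Kq^*\). The final claim is
Remark~\ref{rem:cap}.
\end{proof}

\subsection{The case of \texorpdfstring{\((1+\varepsilon)k\)}{(1+epsilon)k}
seats}

Now we let \(F\) consist of the candidates for which \(y_c\) is below a cutoff,
and we try a geometric sequence of cutoffs. A smaller cutoff releases candidates
from \(F\), but requires the remaining fractional seats to be scaled up. If the
first cutoff exceeds the allowance, one of the others releases enough candidates
to pay for this scaling.

\begin{theorem}[Extra seats]
\label{thm:extra}
For \(0<\varepsilon\leq1\), a deterministic polynomial-time algorithm finds a
set \(W\) with \(|W|\leq(1+\varepsilon)k\) and
\(\tau(W)\leq\Oh(\log(2/\varepsilon))\cdot\tau^*\). If \(\Delta\leq k\), the
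same holds with claims capped at \(k\).
\end{theorem}

\begin{proof}
Let \(J=\lceil\log(2/\varepsilon)\rceil\) and \(K=8J\). For \(j=0,\ldots,J\),
define
\[
 \theta_j=\frac1{2^jK},\qquad
 F_j=\{c:y_c<\theta_j\},\qquad
 z^j_d=\min\{1,2^jx_d\}.
\]
If \(c\notin F_j\), then \(\min\{1,x_d/y_c\}\leq Kz^j_d\) for all \(d\), so
\(c\) is \(2K\lambda\)-light for \(z^j\). Lemma~\ref{lem:round} gives a set
\(W_j\) with \(q(W_j)\leq1056K\lambda\). We return the smallest of these sets.

Put \(Y=y(F_0)\), \(Z=x(C\setminus F_0)\) and \(n_j=|F_0\setminus F_j|\). Then
\(|F_0|\leq k-Z+Y\), and so
\begin{equation}
\label{eq:size}
 |W_j|\leq|F_0|-n_j+\tfrac14(n_j+2^jZ)
 \leq k-Z+Y-\tfrac34n_j+\tfrac14\,2^jZ.
\end{equation}
If \(Y\leq3Z/4+\varepsilon k\), then \(|W_0|\leq(1+\varepsilon)k\).

Otherwise, \(Z<4Y/3\) and \(\varepsilon k<Y\). Every member of \(F_J\) has
\(x_c>1/2\), so \(y(F_J)\leq2k\theta_J\leq\varepsilon k/8<Y/2\). Also
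\(y(F_{j-1}\setminus F_j)\leq2\theta_jn_j\) for \(j\in[J]\). Hence some
\(j\in[J]\) has \(2\theta_jn_j\geq Y/(2J)\), that is, \(n_j\geq2^{j+1}Y\). For
this \(j\), inequality \eqref{eq:size} gives
\(|W_j|\leq k+Y-\frac32\,2^jY+\frac13\,2^jY\leq k\).
\end{proof}

\begin{remark}[Retaining EJR$^+$]
Lemma~\ref{lem:greedy}, with \(N'=N\) and \(Q=n/k\), yields a committee with
threshold below \(1\). By returning this committee whenever it is better, either
algorithm can be made to satisfy EJR$^+$ as well.
\end{remark}

\section{Matching hardness results}
\label{sec:hard}

This section shows that both algorithms have optimal ratios up to constant
factors. For an integer \(g\geq1\), we construct elections with a gap of \(g/8\)
in the optimal quota. They contain many parties. Each party can be satisfied by
electing its own candidates, or by electing enough candidates from a shared pool
that encodes a Label Cover instance.

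The construction uses two families of scales. Parties are attached to the pool
at \(\Theta(g)\) different densities, so that only a correct labelling can serve
all densities economically. This device is borrowed from the hardness of unique
coverage \cite{demaine08,gl17}; a similar geometric construction gives an
integrality gap for core auditing \cite{msw22}. Each party is also repeated at
\(\Theta(g^2)\) utility levels. The seats saved by a pool candidate add up over
these levels, whereas its EJR$^+$ claims form a geometric series.

\subsection{Tests for Label Cover}

A \emph{Label Cover instance} is a bipartite graph \((U,V,E)\), together with
label sets \(\Sigma_U,\Sigma_V\) and a map \(\pi_e:\Sigma_V\to\Sigma_U\) for
each edge. A labelling \(\phi\) satisfies \(e=(u,v)\) if
\(\pi_e(\phi(v))=\phi(u)\). The \emph{value} of the instance is the largest
fraction of edges satisfied by a labelling. We use the following standard
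consequence of the PCP theorem \cite{almss98}, Feige's regular version of 3SAT
\cite{feige98}, and parallel repetition \cite{raz98}.

\begin{theorem}[Hardness of Label Cover]
\label{thm:lc}
There is a constant \(\gamma>0\) with the following property. Given a 3SAT
formula of size \(\nu\) and an integer \(r\geq1\), one can construct in time
\(\nu^{\Oh(r)}\) a Label Cover instance with \(\Sigma_U=\{0,1\}^r\) and
\(|\Sigma_V|=7^r\), in which all vertices of \(U\) have degree \(D_U=5^r\) and
all vertices of \(V\) have degree \(D_V=3^r\). Its value is \(1\) if the formula
is satisfiable, and at most \(2^{-\gamma r}\) otherwise.
\end{theorem}

Set
\[
 T=32g,\qquad B=2^{T+3},\qquad \eta=\frac1{64g^2B^2},
\]
and take the least \(r\) with \(2^{-\gamma r}\leq\eta\). Then \(r=\Oh(g)\). Let
\(\mathcal H\) be the list of all linear maps
\(\mathbb F_2^r\to\mathbb F_2^T\), each repeated \(D_U\) times, and let
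\(H=D_U2^{rT}\) be its length. Repeated entries are treated as distinct. For
\(a\neq a'\), \(t\in[T]\) and uniformly random \(h\in\mathcal H\), the first
\(t\) bits of \(h(a)\) and \(h(a')\) agree with probability \(2^{-t}\).

\begin{definition}[Tests]
A \emph{test} is a tuple \((u,h,t,\sigma)\) with \(u\in U\),
\(h\in\mathcal H\), \(t\in[T]\) and \(\sigma\in\{0,1\}^t\). Its \emph{cell} is
the set of \(a\in\Sigma_U\) for which \(h(a)\) begins with \(\sigma\). The test
\emph{accepts} \(b\in\Sigma_V\) on an edge \(e=(u,v)\) if \(\pi_e(b)\) lies in
its cell. A weighting \(w:V\times\Sigma_V\to\mathbb R_{\geq0}\) \emph{passes}
the test if
\[
 \frac1{D_U}\sum_{e=(u,v)}
 \min\Bigl\{1,\ g\sum_{b\text{ accepted on }e}w(v,b)\Bigr\}\geq\frac12.
\]
\end{definition}

Let \(P=|U|HT\). For any labelling \(\phi\), exactly \(P\) tests
\((u,h,t,\sigma)\) have \(\phi(u)\) in their cell. We write \(\|w\|_1\) for the
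total weight of \(w\).

\begin{lemma}[Soundness of the tests]
\label{lem:tests}
If the instance has value at most \(\eta\), then every weighting \(w\) passes at
most
\[
 P\left(\frac{\|w\|_1}{2|V|}+\frac14\right)
\]
tests.
\end{lemma}

\begin{proof}
Let \(w_v=\sum_bw(v,b)\), and call \(v\) \emph{large} if \(w_v>B\). For
\(u\in U\) and \(a\in\Sigma_U\), define
\[
 \bar w_u=\frac1{D_U}\sum_{e=(u,v)}w_v,
 \qquad
 f_u(a)=\frac1{D_U}\sum_{\substack{e=(u,v)\\v\text{ not large}}}\
 \sum_{b:\,\pi_e(b)=a}w(v,b).
\]
Then \(\sum_af_u(a)\leq\min\{B,\bar w_u\}\). By regularity,
\(\E_u[\bar w_u]=\|w\|_1/|V|\) for uniformly random \(u\in U\).

Label the vertices independently, giving \(u\) the label \(a\) with probability
at least \(f_u(a)/B\), and giving each \(v\) that is not large the label \(b\)
with probability at least \(w(v,b)/B\). The expected fraction of satisfied edges
is at least \(\E_u[\|f_u\|_2^2]/B^2\). Hence
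\begin{equation}
\label{eq:decode}
 \E_u\bigl[\|f_u\|_2^2\bigr]\leq B^2\eta.
\end{equation}

Let \(p_u\) be the number of passed tests at \(u\), divided by \(H\). We claim
that
\begin{equation}
\label{eq:pu}
 p_u\leq16g\,\bar w_u+16g^2T\|f_u\|_2^2.
\end{equation}
If at least a quarter of the edges at \(u\) lead to large vertices, then
\(p_u<2^{T+1}=B/4\leq\bar w_u\), and the claim holds. Otherwise, the cell of
every passed test has \(f_u\)-weight at least \(1/(4g)\). For fixed \(h\) and
\(t\), the number of passed tests is then at most \(16g^2\) times the sum of the
squared weights of the \(2^t\) cells. Averaged over \(h\), this sum is at most
\(\|f_u\|_2^2+2^{-t}\bar w_u^2\). The number of passed tests is also at most
\(2^t\). Thus
\[
 p_u\leq\sum_{t=1}^T\min\bigl\{2^t,\ (4g\bar w_u)^22^{-t}\bigr\}
 +16g^2T\|f_u\|_2^2.
\]
Splitting the sum according to whether \(2^t\leq4g\bar w_u\) gives two geometric
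series, each at most \(8g\bar w_u\). This proves \eqref{eq:pu}.

Averaging \eqref{eq:pu} and using \eqref{eq:decode}, we get
\[
 \E_u[p_u]\leq16g\frac{\|w\|_1}{|V|}+16g^2TB^2\eta
 =T\left(\frac{\|w\|_1}{2|V|}+\frac14\right).
\]
Multiplying by \(|U|H\) completes the proof.
\end{proof}

\subsection{The election}

Define the integers
\[
 S=2g^2,\qquad \lambda=D_VHT,\qquad Z=\frac{g\lambda}{D_U},\qquad M=Zg2^S.
\]
Since \(D_V|V|=D_U|U|\), we have \(Z|V|=gP\), and therefore
\begin{equation}
\label{eq:balance}
 S2^SP=2M|V|.
\end{equation}
For each \emph{scale} \(s\in[S]\), partition \([M]\) into \(2^{S-s}\) equal
\emph{segments}, and partition each segment into \(Z\) \emph{blocks} of size
\(g2^s\).

\begin{definition}[Reduction election]
There is a \emph{label candidate} \((v,b,j)\) for every \(v\in V\),
\(b\in\Sigma_V\) and \(j\in[M]\). For every test \((u,h,t,\sigma)\), scale
\(s\), and segment at that scale, there is a \emph{party} with \(2^s\) new
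\emph{party candidates}. For every edge \(e=(u,v)\) and every block \(I\) of its
segment, the party has \(2^s\) voters. These voters approve the candidates of
their party, together with all \((v,b,j)\) such that \(j\in I\) and the test
accepts \(b\) on \(e\). The target size is \(k=m_0-M|V|\), where \(m_0\) is the
total number of party candidates.
\end{definition}

We record four counts.
\begin{enumerate}
\item[(i)] A party at scale \(s\) has \(D_UZ2^s=g\lambda2^s\) voters.
\item[(ii)] A label candidate \((v,b,j)\) has exactly \(\lambda2^s\) supporters
at scale \(s\). Indeed, \(b\) is accepted by \(HT\) tests on each of the \(D_V\)
edges at \(v\), and \(j\) lies in one block.
\item[(iii)] Each test has \(2^S\) party candidates at each scale. There are
\(|U|H(2^{T+1}-2)\) tests, so \eqref{eq:balance} gives
\(m_0=2M|V|(2^{T+1}-2)/T\). As \(T\geq32\), this implies
\(M|V|\leq k<2^{T-1}M|V|\).
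\item[(iv)] Every ballot has length at most \(2^S(1+g7^r)=2^{\Oh(g^2)}\). Since
\(Z\geq2^{rT}\geq1+7^r\), this is at most \(M\), and hence at most \(k\).
\end{enumerate}
The election can be constructed in time \(\nu^{\Oh(g)}2^{\Oh(g^2)}\).

\begin{lemma}[Completeness]
\label{lem:yes}
If the Label Cover instance has value \(1\), then \(q^*\leq2\lambda\).
\end{lemma}

\begin{proof}
Let \(\phi\) satisfy every edge. Call a party \emph{served} if its test
\((u,h,t,\sigma)\) has \(\phi(u)\) in its cell. Let \(W\) contain all label
candidates of the form \((v,\phi(v),j)\), and all candidates of the parties that
are not served. By \eqref{eq:balance}, \(|W|=M|V|+m_0-S2^SP=k\).

The test of a served party accepts \(\phi(v)\) on every edge \((u,v)\). At scale
\(s\), its voters therefore have utility \(g2^s\). If \(c\) is one of its
candidates, then \(B_{c,\ell}(W)\) is empty unless \(\ell>g2^s\), in which case
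\(|B_{c,\ell}(W)|<\lambda\ell\) by (i).

Every voter at scale \(s\) has utility at least \(2^s\), whether or not her
party is served. For an unelected label candidate \(c\), count (ii) thus gives
\(|B_{c,\ell}(W)|\leq\sum_{s:\,2^s<\ell}\lambda2^s<2\lambda\ell\).
\end{proof}

\begin{lemma}[Soundness]
\label{lem:no}
If the Label Cover instance has value at most \(\eta\), then every
\(W\subseteq C\) with \(q(W)\leq g\lambda/4\) has \(|W|>(1+2^{-32g})k\).
\end{lemma}

\begin{proof}
Fix a scale \(s\) and a segment at that scale. Let \(w(v,b)\) be the fraction of
indices \(j\) in the segment for which \((v,b,j)\in W\).

Consider a party of this scale and segment that has an unelected candidate
\(c\). We show that \(w\) passes its test. We have
\(|B_{c,2^{s+1}}(W)|\leq g\lambda2^s/2\). By (i), at least half of the party's
voters have utility at least \(2^{s+1}\), and so approve at least \(2^s\)
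elected label candidates. Now take the party's voters associated with one edge
\(e=(u,v)\). On average over the blocks, they approve
\[
 g2^s\sum_{b\text{ accepted on }e}w(v,b)
\]
elected label candidates. By Markov's inequality, the fraction of them who
approve at least \(2^s\) is at most
\(\min\{1,g\sum_{b\text{ accepted on }e}w(v,b)\}\). Averaging over \(e\) shows
that \(w\) passes the test.

By Lemma~\ref{lem:tests}, the parties of this scale and segment have at most
\(2^sP(\|w\|_1/(2|V|)+1/4)\) unelected candidates. Let \(X\) be the number of
elected label candidates. Each segment has \(M/2^{S-s}\) indices, so the values
\(\|w\|_1\) for the \(2^{S-s}\) segments sum to \(2^{S-s}X/M\). Summing over
segments and scales, and using \eqref{eq:balance}, the number of unelected party
candidates is at most
\[
 S2^SP\left(\frac X{2M|V|}+\frac14\right)=X+\frac{M|V|}2.
\]
Thus \(|W|\geq m_0-M|V|/2=k+M|V|/2\). By (iii), this exceeds \((1+2^{-T})k\).
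\end{proof}

\begin{theorem}[Hardness of approximation]
\label{thm:hard}
There are constants \(c_0,\varepsilon_0>0\) and \(\Delta_0\) such that the
following hold for the EJR$^+$ threshold, whether or not claims are capped at
\(k\).
\begin{enumerate}
\item[(a)] Fix \(\Delta\geq\Delta_0\) and
\(0\leq\varepsilon\leq\varepsilon_0\). Unless \(\PP=\NP\), no polynomial-time
algorithm that fills at most \((1+\varepsilon)k\) seats has ratio
\(c_0\min\{\sqrt{\log\Delta},\log(1/\varepsilon)\}\) on elections with ballots
of length at most \(\min\{k,\Delta\}\). Here \(\log(1/0)=\infty\).
\item[(b)] Unless 3SAT on formulas of size \(\nu\) can be solved in time
\(\nu^{\Oh(\log\nu)}\), no polynomial-time algorithm that fills \(k\) seats has
ratio \(c_0\sqrt{\log k}\) for all sufficiently large \(k\), even on elections
with ballots of length at most \(k\).
\end{enumerate}
\end{theorem}

\begin{proof}
By (iv), capping does not affect the reduction election. Suppose that an
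algorithm fills at most \((1+2^{-32g})k\) seats in this election and has ratio
at most \(g/8\). By Lemmas~\ref{lem:yes} and~\ref{lem:no}, its output has quota
at most \(g\lambda/4\) if and only if the formula is satisfiable. The quota of a
given set is computable in polynomial time, so the algorithm decides
satisfiability.

For (a), take
\(g=\lfloor c_1\min\{\sqrt{\log\Delta},\log(1/\varepsilon)\}\rfloor\), with
\(c_1>0\) small enough that \(\varepsilon\leq2^{-32g}\) and the ballots in (iv)
have length at most \(\Delta\). Choose \(\Delta_0\) and \(\varepsilon_0\) so
that \(g\geq1\). As \(g\) is fixed, the reduction takes polynomial time, and any
\(c_0\leq c_1/16\) suffices.

For (b), take \(g=\lceil\log\nu\rceil\). The election has size
\(\nu^{\Oh(\log\nu)}=2^{\Oh(g^2)}\), so \(\sqrt{\log k}=\Oh(g)\). Also
\(k\geq2^S\) grows with \(\nu\). For small enough \(c_0\), we have
\(c_0\sqrt{\log k}\leq g/8\).
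\end{proof}

Together with Theorems~\ref{thm:exact} and~\ref{thm:extra}, this proves the
tight bounds stated in the introduction. Padding also gives an additive gap,
which is essentially the largest possible because \(0\leq\tau^*<1\).

\begin{corollary}[Additive gap]
\label{cor:additive}
For every \(\delta\in(0,1/2)\), it is NP-hard to distinguish elections with
\(\tau^*\leq\delta\) from elections with \(\tau^*\geq1-\delta\).
\end{corollary}

\begin{proof}
Fix \(g\geq8/\delta\), and let \(Q=g\lambda/4\), which is an integer with
\(Q\geq g\). Add \(t=n+kQ\) seats and \(t\) candidates to the reduction
election. Give each new candidate \(Q+1\) new voters who approve only that
candidate. The new numbers of voters and seats satisfy \(Q\leq n'/k'\leq Q+2\).

If the formula is satisfiable, adding the new candidates to the committee of
Lemma~\ref{lem:yes} gives \(\tau^*\leq2\lambda/Q=8/g\leq\delta\). Otherwise, a
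set with quota at most \(Q\) must contain all \(t\) new candidates and, by
Lemma~\ref{lem:no}, more than \(k\) others. Hence
\(\tau^*>Q/(Q+2)\geq1-\delta\).
\end{proof}

\subsection{Comparison with \texorpdfstring{PJR$^+$}{PJR+}}

For \(N'\subseteq N\), let \(r_W(N')=|W\cap\bigcup_{i\in N'}A_i|\). The PJR$^+$
threshold of \(W\) is \(k/n\) times
\[
 q_{\mathrm{PJR}^+}(W)=\max_{c\notin W,\ N'\subseteq N_c}
 \frac{|N'|}{r_W(N')+1}.
\]
The capped version, computed in \cite{springham26}, considers only groups with
\(r_W(N')<k\).

Without the cap, electing the \(k\) most approved candidates has ratio \(k+1\).
Indeed, let \(a\) be the \((k+1)\)st largest approval score. This committee has
\(q_{\mathrm{PJR}^+}\leq a\), while every committee omits a candidate with at
least \(a\) supporters and so has \(q_{\mathrm{PJR}^+}\geq a/(k+1)\). Little
improvement is possible, even with short ballots and extra seats.

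\begin{theorem}[Hardness for PJR$^+$]
\label{thm:pjr}
Fix an integer \(\beta\geq1\) and \(0<\delta<1\). Unless \(\PP=\NP\), no
polynomial-time algorithm always returns at most \(\beta k\) candidates whose
PJR$^+$ threshold is within a factor \(k^{1-\delta}\) of that of the best
committee of size \(k\). This holds for ballots of length \(\beta+3\), whether
or not claims are capped at \(k\).
\end{theorem}

\begin{proof}
Let \(f=\beta+3\). By Dinur et al.\ \cite{dgkr05}, given an \(f\)-uniform
hypergraph \((V,E)\) and a positive integer \(\kappa<|V|\), it is NP-hard to
distinguish the case in which there is a vertex cover of size \(\kappa\) from
the case in which every vertex cover has size at least
\((f-2)\kappa=(\beta+1)\kappa\). Let \(M\) be the least integer with
\(M^\delta>\kappa|E|(\beta+1)^{f-1}\). Take \(C=V\times[M]\) and \(k=\kappa M\).
For every \(e\in E\) and every map \(\psi:e\to[M]\), create a voter who approves
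\(\{(v,\psi(v)):v\in e\}\).

Given a cover of size \(\kappa\), let \(W\) contain all copies of its vertices.
Every voter approves a member of \(W\), and any two candidates have at most
\(|E|M^{f-2}\) common supporters. For \(c\notin W\) and \(N'\subseteq N_c\), it
follows that \(|N'|\leq r_W(N')|E|M^{f-2}\). Thus
\(q_{\mathrm{PJR}^+}(W)\leq|E|M^{f-2}\).

In the other case, let \(|W|\leq\beta k\). Fewer than \((\beta+1)\kappa\)
vertices have more than \(\beta M/(\beta+1)\) elected copies, so these vertices
miss some edge \(e\). Each vertex of \(e\) has at least \(M/(\beta+1)\)
unelected copies. Any one of these copies has at least \((M/(\beta+1))^{f-1}\)
supporters who approve no member of \(W\). Hence
\(q_{\mathrm{PJR}^+}(W)\geq(M/(\beta+1))^{f-1}\), with or without the cap. The
ratio between the two bounds exceeds \(\kappa M^{1-\delta}\geq k^{1-\delta}\).
\end{proof}

\section{Conclusion}

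The best EJR$^+$ threshold of an election, with claims at all levels counted,
can be approximated within \(\Oh(\sqrt{\log k})\), and within a constant if
ballots have bounded length or a fixed fraction of extra seats is available.
Under the assumptions of Theorem~\ref{thm:hard}, the dependence on each
parameter is optimal. The PJR$^+$ threshold admits no comparable guarantee
unless \(\PP=\NP\). Of the two measures, it is therefore the stronger one that
an efficient rule can approximately optimise.

Our constants are large and have not been optimised. We leave open whether a
simple combinatorial rule attains the same ratios, and whether the additive term
in Remark~\ref{rem:cap} is necessary for capped claims and long ballots.

\begin{thebibliography}{99}
\small

\bibitem{almss98}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
Proof verification and the hardness of approximation problems.
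\emph{Journal of the ACM}, 45(3), 1998.

\bibitem{aziz17}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh.
Justified representation in approval-based committee voting.
\emph{Social Choice and Welfare}, 48(2), 2017.

\bibitem{bardal25}
T.~Bardal, M.~Brill, D.~McCune, and J.~Peters.
Proportional representation in practice: Quantifying proportionality in ordinal
elections. In \emph{AAAI}, 2025. arXiv:2505.00520.

\bibitem{bf25}
P.~Becker and F.~Frank.
On minimal achievable quotas in multiwinner voting. arXiv:2510.19620, 2025.

\bibitem{bgp26}
P.~Becker, M.~Greger, and D.~Peters.
Existence of the core in approval-based committee elections.
arXiv:2609.11912, 2026.

\bibitem{bp23}
M.~Brill and J.~Peters.
Robust and verifiable proportionality axioms for multiwinner voting.
In \emph{EC}, 2023.

\bibitem{demaine08}
E.~D. Demaine, U.~Feige, M.~Hajiaghayi, and M.~R. Salavatipour.
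Combination can be hard: Approximability of the unique coverage problem.
\emph{SIAM Journal on Computing}, 38(4), 2008.

\bibitem{dgkr05}
I.~Dinur, V.~Guruswami, S.~Khot, and O.~Regev.
A new multilayered PCP and the hardness of hypergraph vertex cover.
\emph{SIAM Journal on Computing}, 34(5), 2005.

\bibitem{elkind23}
E.~Elkind, P.~Faliszewski, A.~Igarashi, P.~Manurangsi, U.~Schmidt-Kraepelin, and
W.~Suksompong. Justifying groups in multiwinner approval voting.
\emph{Theoretical Computer Science}, 2023.

\bibitem{feige98}
U.~Feige. A threshold of \(\ln n\) for approximating set cover.
\emph{Journal of the ACM}, 45(4), 1998.

\bibitem{gl17}
V.~Guruswami and E.~Lee. Nearly optimal NP-hardness of unique coverage.
\emph{SIAM Journal on Computing}, 46(3), 2017.

\bibitem{halpern23}
D.~Halpern, G.~Kehne, A.~D. Procaccia, J.~Tucker-Foltz, and M.~W\"uthrich.
Representation with incomplete votes. In \emph{AAAI}, 2023.

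\bibitem{jg25}
Z.~Jiang and A.~Goel.
Approximation algorithms for optimization problems with justified representation
constraints. 2025.

\bibitem{msw22}
K.~Munagala, Y.~Shen, and K.~Wang.
Auditing for core stability in participatory budgeting. In \emph{WINE}, 2022.

\bibitem{raz98}
R.~Raz. A parallel repetition theorem.
\emph{SIAM Journal on Computing}, 27(3), 1998.

\bibitem{sanchez17}
L.~S\'anchez-Fern\'andez, E.~Elkind, M.~Lackner, N.~Fern\'andez, J.~A. Fisteus,
P.~Basanta~Val, and P.~Skowron. Proportional justified representation.
In \emph{AAAI}, 2017.

\bibitem{sa90}
H.~D. Sherali and W.~P. Adams.
A hierarchy of relaxations between the continuous and convex hull
representations for zero-one programming problems.
\emph{SIAM Journal on Discrete Mathematics}, 3(3), 1990.

\bibitem{springham26}
D.~Springham. Faster verification of PJR$^+$ via mincuts.
arXiv:2609.20579, 2026.

\bibitem{srinivasan01}
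A.~Srinivasan. New approaches to covering and packing problems.
In \emph{SODA}, 2001.

\end{thebibliography}

\appendix
\section{Proportional Approval Voting and the core}
\label{app:more}

Proportional Approval Voting (PAV) maximises
\(\sum_i\sum_{j=1}^{u_i(W)}1/j\). The largest gain in this score from adding one
candidate is a known certificate of proportionality \cite{aziz17,halpern23}. We
show that PAV minimises this certificate within a factor \(3\). This gives a
weaker asymptotic ratio than Theorem~\ref{thm:exact}, with a much smaller
constant.

\begin{proposition}[Guarantee for PAV]
If no single swap increases the PAV score of a committee \(W\), then
\(\tau(W)\leq3\Lambda\tau^*\).
\end{proposition}

\begin{proof}
For a committee \(W'\), let
\(G(W')=\max_{c\notin W'}\sum_{i\in N_c}1/(u_i(W')+1)\). Clearly
\(q(W')\leq G(W')\). Every \(c\notin W'\) is \(q(W')\)-light for the indicator
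vector of \(W'\), so \(G(W')\leq\Lambda q(W')\) by Lemma~\ref{lem:light}(b). It
suffices to prove \(G(W)\leq3G(W')\) for every \(W'\neq W\), and we may assume
\(G(W)>0\).

Let \(j=|W\setminus W'|\), \(u_i=u_i(W)\), \(a_i=u_i(W\setminus W')\) and
\(b_i=u_i(W'\setminus W)\). Removing any member of \(W\) lowers the score by at
least \(G(W)\), since otherwise a swap would improve it. Hence
\[
 A:=\sum_{i:\,a_i>0}\frac{a_i}{u_i}\ \geq\ jG(W)\ \geq\
 \sum_i\frac{b_i}{u_i+1}.
\]
If \(a_i>0\), then \(u_i(W')+1\leq u_i+b_i\), and so
\(a_i(u_i(W')+1)/u_i^2\leq a_i/u_i+2b_i/(u_i+1)\). These terms sum to at most
\(3A\). The Cauchy--Schwarz inequality now gives
\[
 jG(W')\geq\sum_i\frac{a_i}{u_i(W')+1}\geq\frac{A^2}{3A}\geq\frac{jG(W)}3.
 \qedhere
\]
\end{proof}

Scaling the quota in the definition of the core \cite{aziz17}, with deviations
of any size allowed, gives the quantity
\[
 q_{\mathrm{core}}(W)=\max_{\emptyset\neq R\subseteq C}
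 \frac{|\{i:u_i(R)>u_i(W)\}|}{|R|}.
\]
Let \(q^*_{\mathrm{core}}\) be its minimum over committees of size \(k\).
Becker, Greger and Peters \cite{bgp26} prove that, for any \(n'\geq1\) voters
and \(1\leq s<m\) seats, a set of size \(s\) with \(q_{\mathrm{core}}<n'/s\) can
be found in polynomial time. With extra seats, their theorem yields a guarantee
relative to the optimum.

\begin{proposition}[The core threshold]
For \(0<\varepsilon\leq1\), one can find in polynomial time a set \(W\) with
\(|W|\leq\lceil(1+\varepsilon)k\rceil\) and
\(q_{\mathrm{core}}(W)\leq28\varepsilon^{-2}q^*_{\mathrm{core}}\). With exactly
\(k\) seats, achieving ratio \(k^{1-\delta}\) is NP-hard for every
\(0<\delta<1\).
\end{proposition}

\begin{proof}
If at most \(\lceil(1+\varepsilon)k\rceil\) candidates have a supporter, elect
them all. Otherwise \(q^*_{\mathrm{core}}>0\). Consider the following program in
\(x\in[0,1]^C\) and \(w\in[0,1]^N\), where \(y_c=1-x_c\):
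\[
 x(C)\leq k,\qquad w(N)\leq2\lambda k,\qquad
 \sum_{i\in N_c}\max\{0,y_c-w_i\}\leq2\lambda y_c\quad(c\in C).
\]
It is feasible for \(\lambda=q^*_{\mathrm{core}}\). To see this, take an optimal
committee \(W'\). While some \(c\notin W'\) has more than \(2\lambda\) unmarked
supporters, select it and mark them. Suppose that \(j\) candidates are selected
and \(a\) voters are marked. All marked voters gain if the selected candidates
are added to \(W'\), so \(2\lambda j\leq a\leq\lambda(k+j)\). Thus \(j\leq k\)
and \(a\leq2\lambda k\). The indicator vectors of \(W'\) and of the marked
voters form a solution.

By linear programming, find a solution for the smallest feasible
\(\lambda\in\{a/b:a\in[n],\ b\in[m]\}\), so that
\(\lambda\leq q^*_{\mathrm{core}}\). Let \(F=\{c:y_c<\varepsilon/3\}\) and
\(N'=\{i:w_i>\varepsilon/6\}\). Then
\(|F|\leq k/(1-\varepsilon/3)\leq(1+\varepsilon/2)k\) and
\(|N'|\leq12\lambda k/\varepsilon\). For \(c\notin F\) and \(i\notin N'\), we
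have \(y_c-w_i\geq y_c/2\). Hence each \(c\notin F\) has at most \(4\lambda\)
supporters outside \(N'\). If \(N'=\emptyset\), return \(W=F\). Otherwise, apply
\cite{bgp26} to \(N'\) with
\(s=\lceil(1+\varepsilon)k\rceil-|F|\geq\varepsilon k/2\) seats, and let \(W\)
be the union of the result with \(F\).

A nonempty set \(R\) is strictly preferred to \(W\) by at most
\(|R||N'|/s\leq24\lambda|R|/\varepsilon^2\) voters in \(N'\). Any other voter
who prefers it approves a member of \(R\setminus W\), and there are at most
\(4\lambda|R|\) such voters. This proves the first claim.

For the second, take a Vertex Cover instance \((V,E,\kappa)\), with the vertices
as candidates. For each edge, create \(M\) voters, each approving both endpoints
and a new private candidate. Give each private candidate \(M\) further
supporters who approve nothing else, and set \(k=\kappa+M|E|\). If a cover and
all private candidates are elected, only edge voters can gain, and each needs
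her private candidate to do so. Thus \(q^*_{\mathrm{core}}\leq1\). If there is
no cover of size \(\kappa\), every committee omits a private candidate or both
endpoints of an edge, so \(q^*_{\mathrm{core}}\geq M/2\). A polynomially large
\(M\) makes \(M/2>k^{1-\delta}\).
\end{proof}

\end{document}
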